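# Activity Maximization When Interacting Users Influence Each Other

Claude

*Autonomous unpublished manuscript*

## Abstract

Activity maximization asks for $k$ seeds that maximize the expected weight of the edges whose two endpoints are both influenced. It is as hard as densest $k$-subgraph, but the known reduction uses partners who cannot influence each other. What can be guaranteed when they can? We answer this question for the independent cascade model on directed networks. Suppose that, for every edge of positive weight, the probabilities that each endpoint activates the other, along any path, sum to at least a fixed $q\in(0,2)$. We give an explicit $\beta(q)$ such that ratio $\beta(q)-\epsilon$ is achievable in randomized polynomial time and ratio $\beta(q)+\epsilon$ is NP-hard. It equals $q$ for $q\le 0.4$. It equals $1-1/e$ exactly when $q\ge 2(1-1/e)$, although the objective need not be even weakly submodular there. We also find the exact thresholds when the influence passes directly between the partners, and when pairs are replaced by groups of unrestricted size that are internally connected with a given probability.

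## 1. Introduction

Suppose you want to start a conversation in a social network. Two friends discuss your topic only if both have heard of it. But friends who talk also tell each other things, so informing one of them may be enough. How much easier does this make the choice of seeds?

Wang, Yang, Pei and Chen [1] formulated the seed selection problem as *activity maximization*. They showed that its objective is not submodular, and gave a sandwich algorithm with a data dependent factor. They also reduced densest $k$-subgraph to the problem. That reduction sets all propagation probabilities to zero, so it says nothing about friends who tell each other things. Their experiments, in contrast, include a setting in which activity equals propagation probability.

We ask how approximability depends on the *mutual influence* of interacting users, and make four contributions under the independent cascade (IC) model.

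First, we determine the exact approximation threshold as a function of a fixed lower bound $q$ on mutual influence. It does not depend on the budget, the degrees or the size of the network.

Second, we give an algorithm that attains it. The polling method of [1] samples one live-edge graph at a time. We sample two nested graphs, one in which the partners are separated and one in which they are connected. Each such pair can be handled by linear programming.

Third, we show that the route of the influence matters. If the edges between the partners already supply it, the threshold is a piecewise linear function $\alpha(q)$. At $q=1$ this is $0.632$, whereas $\beta(1)\approx0.610$.

Last, we treat groups with quorums. If each group is internally connected with probability at least $\tau$, and group sizes are unrestricted, the threshold is $\min\{1-1/e,\ (1-e^{-2})\tau\}$.

Section 2 formulates the problem and states the main theorem. Section 3 proves hardness. Section 4 develops the bounds used by the algorithm in Section 5. Section 6 treats groups, Section 7 discusses related work, and Section 8 concludes.

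## 2. Problem Formulation

### 2.1 Diffusion Model

A network is a directed graph $G=(V,E)$ on $n$ nodes. Each edge has a rational probability $B_{u,v}$ and a rational activity $A_{u,v}\ge0$. Absent edges have $B_{u,v}=0$. A *live-edge graph* $g\sim G$ keeps each edge independently with its probability [2]. The reverse reachable set $N_v(g)$ consists of the nodes that can reach $v$ in $g$, including $v$.

For a seed set $S$, let $h(N)$ be $1$ if $S\cap N\neq\emptyset$ and $0$ otherwise. The activity of $S$ is
$$\delta_A(S)=\sum_{(u,v)\in E}A_{u,v}f_{uv}(S),\qquad f_{uv}(S)=\mathbb E\big[h(N_u(g))\,h(N_v(g))\big].$$
Let $\mathrm{OPT}$ be its maximum over $|S|\le k$, and let $T=\sum A_{u,v}$.

### 2.2 Mutual Influence

Call $u$ and $v$ *partners* if $A_{u,v}>0$. An instance is **$q$-cohesive** if all partners satisfy
$$\Pr[u\in N_v(g)]+\Pr[v\in N_u(g)]\ge q .$$
It is **directly $q$-cohesive** if all partners satisfy the stronger condition $B_{u,v}+B_{v,u}\ge q$.

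Write $c=1-1/e$ and $\tau=q/2$. For $b\in[0,1]$ define
$$r_q(b)=\frac{\tau(1-e^{-1-b})+(1-\tau)(1-e^{-b})^2}{\tau+(1-\tau)b}.$$
Then $r_q(0)=c$ and $r_q(1)=qc+(1-q)c^2$. Put
$$\alpha(q)=\min\{q,\ r_q(0),\ r_q(1)\},\qquad \beta(q)=\min\Big\{q,\ \min_{0\le b\le1}r_q(b)\Big\}.$$
The function $\alpha$ is nondecreasing, $\alpha(1)=c$, and $\beta\le\alpha\le c$.

**Theorem 1.** *Fix a rational $q\in(0,2)$ and $\epsilon>0$, and consider the IC model.*

*(a) On $q$-cohesive instances, a randomized polynomial time algorithm achieves expected activity at least $(\beta(q)-\epsilon)\mathrm{OPT}$. Approximation within $\beta(q)+\epsilon$ is NP-hard.*

*(b) On directly $q$-cohesive instances, both statements hold with $\alpha(q)$ in place of $\beta(q)$.*

In particular, randomized algorithms cannot beat these ratios by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Some numerical values follow.

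| $q$ | 0.25 | 0.5 | 0.75 | 1 | $\ge 1.265$ |
|---|---|---|---|---|---|
| $\alpha(q)$ | 0.250 | 0.500 | 0.574 | 0.632 | 0.632 |
| $\beta(q)$ | 0.250 | 0.489 | 0.559 | 0.610 | 0.632 |

Throughout, $t=1-e^{-b}$ for $b\in[0,1]$. We will use
$$b\le t+t^2. \tag{1}$$
Indeed, $(b-t)/t^2=\frac12+\frac t3+\cdots$ is increasing in $t$, and at $b=1$ it equals $e^{-1}/c^2<1$.

**Proposition 2.** *We have $\beta(q)=q$ for $q\le0.4$. Also, $\beta(q)=c$ if and only if $q\ge2c$.*

*Proof.* The numerator of $r_q(b)$ is $\tau(c+t/e)+(1-\tau)t^2$. By (1), the numerator minus $q$ times the denominator is at least
$$(1-\tau)(1-2\tau)t^2-\tau(2-2\tau-1/e)t+\tau(c-2\tau).$$
For $\tau\le0.2$ this is at least $0.48t^2-\tau(1.64-2\tau)t+0.23\tau$. The discriminant is negative, because $\tau(1.64-2\tau)^2\le0.31<4\cdot0.48\cdot0.23$. This proves the first claim.

Next, $r_q(b)\ge c$ is equivalent to $\tau t/e+(1-\tau)t^2\ge c(1-\tau)b$. If $\tau\ge c$, then $\tau/e\ge c(1-\tau)$ and the inequality follows from (1). If $\tau<c$, then $\tau/e<c(1-\tau)$ and it fails for small $b>0$. ∎

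## 3. Properties of Cohesive Instances

### 3.1 Hardness Results

A *projection game* has a distribution on question pairs $(x,y)\in X\times Y$ and maps $\pi_{xy}:\Sigma\to\Sigma'$. Its value is the maximum, over labelings $a:X\to\Sigma$ and $a':Y\to\Sigma'$, of $\Pr[\pi_{xy}(a(x))=a'(y)]$.

We use two published results. By the PCP theorem [3], there is $\eta>0$ such that distinguishing value $1$ from value at most $1-\eta$ is NP-hard, for games with constant alphabets and uniform $x$. By Raz's theorem [4], parallel repetition drives a value below $1$ to zero, at a rate depending only on the gap and the alphabets.

**Lemma 3.** *For all $\lambda,\delta>0$, it is NP-hard to distinguish value $1$ from value at most $\delta$ for projection games with constant alphabets, uniform $x$, and*
$$\operatorname{Var}\big(\mathbb E[\ell(x)\mid y]\big)\le\lambda\operatorname{Var}\ell(x)\quad\text{for all }\ell:X\to\mathbb R .$$

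*Proof.* We may assume that $\lambda<1$ is rational. Start with the PCP game. Independently with probability $1-\lambda$, replace $y$ by a blank question whose maps are all the same constant. The value is now $1$ or at most $1-\lambda\eta$. Repeat the game in parallel until the second case has value at most $\delta$.

Let $J$ be the set of nonblank coordinates of $y$. Given $J$, the question $y$ depends on $x$ only through $x_J$. Let $\ell=\sum_I\ell_I$ be the orthogonal Efron–Stein decomposition. Jensen's inequality gives
$$\mathbb E\big(\mathbb E[\ell\mid y]\big)^2\le\mathbb E_J\sum_{I\subseteq J}\|\ell_I\|_2^2=\sum_I\lambda^{|I|}\|\ell_I\|_2^2\le(\mathbb E\ell)^2+\lambda\operatorname{Var}\ell .\qquad∎$$

A *gadget* is a fixed network with one edge of positive activity and $r$ designated nodes, called *ports*. For $z\in\{0,1\}^r$, let $\varphi(z)$ be the probability that both partners become active when the ports with $z_i=1$ are seeded.

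A *gadget instance* consists of disjoint copies of the gadget and some *source* nodes. Its only other edges go from sources to ports, with probability $1$ and activity $0$. Such an instance is as cohesive as its gadget.

**Lemma 4.** *Fix a gadget and a random vector $\xi\in\{0,1\}^r$ with rational probabilities and $\mathbb E\varphi(\xi)>0$. Let $p_i=\Pr[\xi_i=1]$. Let $\xi^*$ have independent coordinates with $\Pr[\xi_i^*=1]=1-e^{-p_i}$. For every $\epsilon>0$, it is NP-hard to approximate gadget instances within $\mathbb E\varphi(\xi^*)/\mathbb E\varphi(\xi)+\epsilon$.*

*Proof.* We reduce from Lemma 3, with constants $D,L,\lambda,\delta$ chosen below. The sources are the elements of $X\times\Sigma$, and $k=|X|$. Generate a tuple $(N_1,\dots,N_r)$ of sets of sources as follows.

1. Draw $y$. Given $y$, draw independent questions $x_{ij}$ for $i\le r$ and $j\le D$.
2. Independently for each $\gamma\in\Sigma'$, draw a copy $\xi^\gamma$ of $\xi$ and uniform indices $j_1^\gamma,\dots,j_r^\gamma\in\{1,\dots,D\}$.
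3. Put $(x_{ij},a)$ into $N_i$ if $\gamma=\pi_{x_{ij}y}(a)$ satisfies $\xi_i^\gamma=1$ and $j_i^\gamma=j$.

There are polynomially many outcomes. For an outcome of probability $p$, create $\lceil k/\epsilon'\rceil$ copies of the gadget, sharing activity $p$ equally. In each copy, connect the sources in $N_i$ to port $i$.

A set $S$ of sources then has activity $F(S)=\mathbb E\,\varphi(h(N_1),\dots,h(N_r))$. A seed inside a copy affects only that copy, so all such seeds together add at most $\epsilon'$. It therefore suffices to study $F$.

*Value $1$.* Take $S=\{(x,a(x)):x\in X\}$ for a perfect labeling. Then $h(N_i)=\xi_i^{a'(y)}$ for every $i$, so $F(S)=\mathbb E\varphi(\xi)$.

*Value at most $\delta$.* Let $|S|\le k$ and $\Lambda(x)=\{a:(x,a)\in S\}$, so that $\mathbb E|\Lambda(x)|\le1$. Put $\ell(x)=|\Lambda(x)|$ if this is at most $L$, and $\ell(x)=0$ otherwise. Call the outcome of step 1 *good* if all lists $\Lambda(x_{ij})$ have size at most $L$ and their projections $\pi_{x_{ij}y}(\Lambda(x_{ij}))$ are pairwise disjoint.

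Some list is longer than $L$ with probability at most $rD/L$. Two given positions have lists of size at most $L$ with intersecting projections with probability at most $L^2\delta$. To see this, label each $x$ by a random member of its list. Label $y$ by drawing $x'$ given $y$ and projecting a random member of $\Lambda(x')$. This labeling wins with at least $1/L^2$ times that probability. Hence step 1 fails to be good with probability at most $rD/L+(rDL)^2\delta$.

After a good outcome, the bits $h(N_i)$ depend on disjoint sets of labels $\gamma$, so they are independent. The $i$th bit is $1$ with probability at most
$$t_i=1-(1-p_i/D)^{\sum_j\ell(x_{ij})}.$$
Let $\Phi$ be the multilinear extension of $\varphi$. It is nondecreasing and takes values in $[0,1]$. Thus
$$F(S)\le rD/L+(rDL)^2\delta+\mathbb E\,\Phi(t_1,\dots,t_r).$$

Given $y$, the $t_i$ are independent, so their conditional expectations pass inside $\Phi$. Put $\bar\ell(y)=\mathbb E[\ell(x)\mid y]$. By concavity, $\mathbb E[t_i\mid y]\le1-(1-p_i/D)^{D\bar\ell(y)}$. We have $\mathbb E\bar\ell\le1$ and $\operatorname{Var}\bar\ell\le\lambda\mathbb E\ell^2\le\lambda L$. So $\bar\ell\le1+1/D$ except with probability $\lambda LD^2$. Therefore
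$$F(S)\le \frac{rD}{L}+(rDL)^2\delta+\lambda LD^2+\Phi\Big(\big(1-(1-p_i/D)^{D+1}\big)_{i\le r}\Big).$$
Choose $D$ large, then $L$ large, then $\lambda$ and $\delta$ small. The right side becomes at most $\mathbb E\varphi(\xi^*)+\epsilon'$. Taking $\epsilon'$ small proves the lemma. ∎

*Proof of the hardness in Theorem 1.* The *direct gadget* has ports $u,v$, joined in each direction by an edge of probability $\tau$. The activity is on $(u,v)$. This gadget is directly $q$-cohesive, and
$$\varphi(z_u,z_v)=\tau(z_u+z_v)+(1-q)z_uz_v .$$
Let $\xi=(1,1)$ with probability $b$ and $(0,0)$ otherwise. Lemma 4 gives the ratio $\Gamma_q(b)/b$, where
$$\Gamma_q(b)=qt+(1-q)t^2 .$$
This ratio tends to $q$ as $b\to0$ and equals $r_q(1)$ at $b=1$. The constant vector $\xi=(1,0)$ gives the ratio $c$. This proves the hardness in (b).

The *hub gadget* has ports $o,u,v$ and one more node $o'$. The edges $u\to o$, $v\to o$, $o'\to u$ and $o'\to v$ have probability $1$. The edge $o\to o'$ has probability $\tau$. The activity is on an edge $(u,v)$ of probability $0$. This gadget is $q$-cohesive, and
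$$\varphi(z_o,z_u,z_v)=\tau\max(z_o,z_u,z_v)+(1-\tau)z_uz_v .$$
Let $\xi=(0,1,1)$ with probability $b$ and $(1,0,0)$ otherwise. Lemma 4 gives the ratio $r_q(b)$, and rational $b$ suffice by continuity. The direct gadget supplies the ratio $q$, so the hardness in (a) follows. ∎

### 3.2 Modularity of the Objective

In the hub gadget, $f_{uv}$ equals $\tau$ on $\{o\}$, $\{o,u\}$ and $\{o,v\}$, and equals $1$ on $\{o,u,v\}$. Two seeds that are each useless are jointly useful. So for every $q<2$, the *submodularity ratio* [5] of a $q$-cohesive instance can be zero.

Direct cohesion is simpler. Fix partners $u,v$, and put $a=B_{u,v}$, $a'=B_{v,u}$ and $\theta=a+a'$. Let $N_1,N_2$ be the reverse reachable sets of $u,v$ after the edges between them are deleted from $g$. Write $h_i=h(N_i)$. Given the other edges, both partners are active with probability $ah_1+a'h_2+(1-\theta)h_1h_2$. This equals
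$$\begin{cases}\frac a\theta\big(\theta h_1+(1-\theta)h_1h_2\big)+\frac{a'}\theta\big(\theta h_2+(1-\theta)h_1h_2\big)&\text{if }\theta\le1,\\[3pt](1-a')h_1+(1-a)h_2+(\theta-1)h(N_1\cup N_2)&\text{if }\theta>1.\end{cases}\tag{2}$$
In particular, $\delta_A$ is submodular on directly $1$-cohesive instances.

## 4. Upper Bound and Lower Bound

### 4.1 The Upper Bound

A *block* of strength $\theta\in(0,1]$ is a function of the seed set of the form
$$\Pi=\theta\,h(N)+(1-\theta)\,h(N_1)h(N_2).$$
Each block is assigned one of two types.

- A *one-way block* requires that $N$ contain $N_1$ or $N_2$. Its *rate* is $\alpha(\theta)$.
- A *two-way block* requires $N\supseteq N_1\cup N_2$ and $\theta<1$. Its rate is $\beta(2\theta)$.

A single term $h(N)$ counts as a one-way block of strength $1$, and has rate $c$.

Let $\hat\delta=\sum_\Pi\omega_\Pi\Pi$ with weights $\omega_\Pi\ge0$. We bound its maximum by a linear program. The program has variables $x_v\ge0$ with $x(V)=k$, where $x(N)=\sum_{v\in N}x_v$. Each block has its own variables $s,b$, subject to
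$$0\le b\le s\le1,\qquad s\le x(N),\qquad b\le x(N_1),\qquad b\le x(N_2). \tag{3}$$
A two-way block has the further constraint
$$s+b\le x(N)+x(N_1\cap N_2). \tag{4}$$
The objective is to maximize $\sum_\Pi\omega_\Pi(\theta s+(1-\theta)b)$.

A set $S$ of size $k$ gives a feasible point, with $x=\mathbf 1_S$, $s=h(N)$ and $b=h(N_1)h(N_2)$. For (4) with $b=1$, note that the right side is at least $x(N_1)+x(N_2)\ge2$. So the optimum of the program is at least $\max_{|S|\le k}\hat\delta(S)$.

### 4.2 The Lower Bound

**Lemma 5.** *Let $0\le b\le s\le1$, $\theta\in(0,1]$ and $q\in(0,2)$. Then*
$$\theta(1-e^{-s})+(1-\theta)t^2\ \ge\ \alpha(\theta)\big(\theta s+(1-\theta)b\big), \tag{5}$$
$$\tau(1-e^{-s-b})+(1-\tau)t^2\ \ge\ \beta(q)\big(\tau s+(1-\tau)b\big). \tag{6}$$

*Proof.* The left sides are concave in $s$, so it suffices to check $s=b$ and $s=1$.

At $s=b$, the left sides are $\Gamma_\theta(b)$ and $\Gamma_q(b)$. Since $\beta\le\alpha$, it suffices to show that $\Delta(b)=\Gamma_q(b)-\alpha(q)b\ge0$ for every $q\in(0,2)$. We have $\Delta(0)=0$, $\Delta'(0)\ge0$ and $\Delta(1)\ge0$. Moreover,
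$$\Delta''(b)=e^{-b}\big(4(1-q)e^{-b}-(2-q)\big).$$
So $\Delta$ is convex on a possibly trivial initial interval, where it is therefore nonnegative. It is concave on the remaining interval, and nonnegative at both ends of that interval. Hence $\Delta\ge0$.

At $s=1$, inequality (6) follows from the definition of $\beta$. For (5), we must show that
$$\Psi(b)=\theta c+(1-\theta)t^2-\alpha(\theta)\big(\theta+(1-\theta)b\big)\ge0 .$$
If $\alpha(\theta)\ge1/2$, then $\Psi'(b)=(1-\theta)(2t(1-t)-\alpha(\theta))\le0$, and $\Psi(1)=r_\theta(1)-\alpha(\theta)\ge0$. Otherwise $\theta<1/2$, since $\alpha(1/2)=1/2$. By (1),
$$t^2-\theta b\ge(1-\theta)t^2-\theta t\ge-\frac{\theta^2}{4(1-\theta)} .$$
Using $\alpha(\theta)\le\theta$, we obtain $\Psi(b)\ge\theta(c-5\theta/4)>0$. ∎

**Lemma 6.** *Let $k\ge3$, and take a feasible point of the program. Form $S$ from $k$ independent draws, each choosing $v$ with probability $x_v/k$. Then every block of rate $\kappa$ satisfies*
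$$\mathbb E\,\Pi(S)\ge(1-1/k)\,\kappa\,\big(\theta s+(1-\theta)b\big).$$

*Proof.* Put $p(\sigma)=(1-\sigma/k)^k\le e^{-\sigma}$. Then $\mathbb E\,h(N)=1-p(x(N))\ge1-e^{-x(N)}$. For $\sigma\in[0,2]$, we have $(k-2)\ln(1-\sigma/k)\ge-(k-2)\sigma/(k-\sigma)\ge-\sigma$. Hence
$$p''(\sigma)=(1-1/k)(1-\sigma/k)^{k-2}\ge(1-1/k)e^{-\sigma}.$$

Let $m=\min\{b,x(N_1\cap N_2)\}$. View a draw as a uniform point in an interval of length $k$, in which node $v$ occupies length $x_v$. Then $N_1$ and $N_2$ contain subsets of measure $b$ whose intersection has measure $m$. Thus
$$\begin{aligned}\mathbb E\,h(N_1)h(N_2)&\ge1-2p(b)+p(2b-m)\\&=1-p(m)+\int_0^{b-m}\!\!\int_0^{b-m}p''(m+\sigma+\sigma')\,d\sigma\,d\sigma'\\&\ge(1-1/k)\big(1-2e^{-b}+e^{m-2b}\big).\end{aligned}$$
The last bracket is at least $t^2$, so (5) settles one-way blocks.

For a two-way block, $x(N)\ge s+b-m$. This follows from (3) if $m=b$, and from (4) otherwise. Hence $\mathbb E\,\Pi\ge(1-1/k)H(m)$, where
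$$H(m)=\theta(1-e^{m-s-b})+(1-\theta)(1-2e^{-b}+e^{m-2b}).$$
The function $H$ is affine in $e^m$, so it suffices to check $m=0$ and $m=b$. The case $m=0$ is (6) with $q=2\theta$. In the other case,
$$H(b)=\theta(1-e^{-s})+(1-\theta)(1-e^{-b})\ge c\big(\theta s+(1-\theta)b\big).\qquad∎$$

## 5. A Polling Based Method

A single live-edge graph contributes a bare product $h(N_u)h(N_v)$, for which rounding guarantees nothing. We now regroup these contributions into blocks.

### 5.1 Nested Live-Edge Graphs

Harris's inequality [6] says that reweighting a product measure by an increasing function makes it stochastically larger. We need to sample the corresponding coupling. The next lemma implements the standard edge-by-edge construction without computing any conditional probability.

**Lemma 7.** *Let $\rho(g)\in[0,1]$ be rational, computable in polynomial time, and nondecreasing in $g$, with mean $\mu>0$. Given $g\sim G$, we can generate $g'\supseteq g$ whose law has density $\rho/\mu$ with respect to that of $g$. The expected time is polynomial in the input size and $1/\mu$. If $\rho$ is nonincreasing, the same holds with $g'\subseteq g$.*

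*Proof.* Decide the edges of $g'$ in order. Let $\sigma$ be the states decided so far, and put $\rho_\sigma=\mathbb E[\rho\mid\sigma]$. A *trial* draws a state $\chi$ for the current edge and states $\zeta$ for the later edges, all with their original probabilities. It also draws a uniform $U\in[0,1]$. Call the trial *viable* if $U<\rho(\sigma,1,\zeta)$, and *accepted* if $U<\rho(\sigma,\chi,\zeta)$.

Run trials until one is accepted, and keep its $\chi$. In the first viable trial, take $\chi$ to be the state of the current edge in $g$.

Viability does not depend on $\chi$, and this edge of $g$ has not been examined before. So the trials remain independent and identically distributed. The procedure is therefore rejection sampling from the required conditional law.

Every accepted trial is viable. If the current edge is live in $g$, then the first viable trial is accepted, and the edge is live in $g'$. Hence $g'\supseteq g$.

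The prefix $\sigma$ occurs in $g'$ with probability $\Pr[\sigma]\rho_\sigma/\mu$, and it needs $1/\rho_\sigma$ trials on average. So each edge needs at most $1/\mu$ trials on average. For nonincreasing $\rho$, exchange the roles of live and blocked edges. ∎

### 5.2 Estimation

Fix partners $u,v$ in a $q$-cohesive instance. Define
$$Z(g)=\mathbf 1[u\in N_v(g)]+\mathbf 1[v\in N_u(g)],\qquad K(g)=N_u(g)\cap N_v(g).$$
Then $Z$ is nondecreasing and $\mathbb EZ\ge q$. Put
$$w=\Pr[Z=0],\qquad \phi=\mathbb E(Z-q)_+,\qquad \psi=\phi-qw .$$
Cohesion gives $\phi\ge\mathbb E(q-Z)_+\ge qw$, so $\psi\ge0$.

Suppose $w>0$. Apply Lemma 7 to the same $g$ twice, with $\rho=\mathbf 1[Z=0]$ and with $\rho=(Z-q)_+/2$. This gives $g^-\subseteq g\subseteq g^+$. Let $z=Z(g^+)$, which exceeds $q$, and define
$$\Pi=\frac qz\,h(K(g^+))+\Big(1-\frac qz\Big)h(N_u(g^-))\,h(N_v(g^-)).$$

**Lemma 8.** *The function $\Pi$ is a block of rate at least $\beta(q)$. For every $S$,*
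$$f_{uv}(S)=\mathbb E\left[\mathbf 1[0<Z(g)\le q]\,h(K(g))+\frac{wz}{z-q}\,\Pi+\frac{\psi}{z-q}\,h(K(g^+))\right]. \tag{7}$$

*Proof.* If $z=1$, then $K(g^+)$ equals $N_u(g^+)$ or $N_v(g^+)$. It therefore contains $N_u(g^-)$ or $N_v(g^-)$, and $\Pi$ is a one-way block of strength $q$. If $z=2$, then $K(g^+)=N_u(g^+)=N_v(g^+)$ contains both sets, and $\Pi$ is a two-way block of strength $q/2$. The rates are $\alpha(q)$ and $\beta(q)$ respectively.

Whenever $Z(g)\ge1$, one reverse reachable set contains the other, so $h(N_u(g))h(N_v(g))=h(K(g))$. Split $f_{uv}$ over the events $0<Z\le q$, $Z=0$ and $Z>q$. The first contributes the first term of (7). The other two contribute
$$w\,\mathbb E\big[h(N_u(g^-))h(N_v(g^-))\big]+\phi\,\mathbb E\Big[\frac{h(K(g^+))}{z-q}\Big].$$
Substituting $\phi=qw+\psi$ gives (7). ∎

### 5.3 Sample Complexity

**Lemma 9.** *Fix $q$. Given a $q$-cohesive instance and $\eta>0$, we can compute a nonnegative combination $\hat\delta$ of blocks of rate at least $\beta(q)$, in time polynomial in the input size and $1/\eta$. With probability at least $1-\eta$, it satisfies $|\hat\delta(S)-\delta_A(S)|\le\eta T$ for all $S$. For directly $q$-cohesive instances, the rates can be made at least $\alpha(q)$.*

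*Proof.* For each edge of positive activity, use sampling to obtain nonnegative estimates $\hat w,\hat\psi$ of $w,\psi$ with additive error at most $\eta'$.

If $\hat w\le2\eta'$, let a poll return $\mathbf 1[Z(g)\ge1]h(K(g))$. Its bias is at most $w\le3\eta'$. Otherwise $w>\eta'$ and $\phi>q\eta'$, so Lemma 7 runs in expected polynomial time. Let a poll then return the bracket in (7), with the estimates in place of $w$ and $\psi$.

Since $z\in\{1,2\}$ and $z>q$, the quantity $1/(z-q)$ is bounded by a constant depending on $q$. So each poll is bounded by $O_q(1)$ and has bias $O_q(\eta')$.

Take $\eta'$ to be a small constant multiple of $\eta$. Average $O_q\big((n+\log(|E|/\eta))/\eta^2\big)$ polls per edge, and weight the averages by the activities. Hoeffding's inequality and a union bound over the edges and the $2^n$ seed sets give the error bound. Aborting after a suitable polynomial time adds at most $\eta/3$ to the failure probability, by Markov's inequality.

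In the direct case, let a poll sample $g$ and return (2). This is unbiased, and consists of one-way blocks of strength at least $\min\{q,1\}$. ∎

### 5.4 The Approximation Guarantee

> **Algorithm 1 (Poll and Round).**
> 1. Compute $\hat\delta$ by Lemma 9, with $\eta=\epsilon\tau/|E|$.
> 2. If $k\le1/\epsilon$, return a maximizer of $\hat\delta$ over $|S|\le k$, found by enumeration.
> 3. Otherwise, solve the linear program of Section 4.1, and return $k$ independent draws from $x/k$.

*Proof of the guarantees in Theorem 1.* Assume $\epsilon\le1/3$. Some edge has activity at least $T/|E|$, and one of its endpoints activates the other with probability at least $\tau$. Hence $\mathrm{OPT}\ge\tau T/|E|$. So with probability at least $1-\epsilon$, the estimate $\hat\delta$ is within $\epsilon\,\mathrm{OPT}$ of $\delta_A$ on every set.

Let $\kappa$ be $\beta(q)$ in case (a) and $\alpha(q)$ in case (b). By enumeration or by Lemma 6, the output satisfies
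$$\mathbb E\,\hat\delta(S)\ge(1-\epsilon)\,\kappa\max_{|S'|\le k}\hat\delta(S').$$
It follows that $\mathbb E\,\delta_A(S)\ge(\kappa-4\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. ∎

## 6. From Pairs to Groups

Now let the input list groups $Q\subseteq V$, each with a positive weight and a quorum between $1$ and $|Q|$. A group pays its weight if the number of its active members reaches the quorum. Call the instance *$\tau$-connected* if, for each group, all members can reach one another in $g$ with probability at least $\tau$. The paths may leave the group.

**Theorem 10.** *Fix a rational $\tau\in(0,1)$ and $\epsilon>0$, and let $\kappa=\min\{c,(1-e^{-2})\tau\}$. Consider $\tau$-connected IC instances with unrestricted group sizes. A randomized polynomial time algorithm achieves expected ratio $\kappa-\epsilon$, and approximation within $\kappa+\epsilon$ is NP-hard.*

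*Proof.* Put $q=2\tau$. For a given group, let $Z(g)=2$ if all members reach one another, and $Z(g)=0$ otherwise. When $Z(g)=2$, let $K(g)$ be their common reverse reachable set. The derivation of (7) now applies with
$$\Pi=\tau h(N)+(1-\tau)Y(S),\qquad N=K(g^+),$$
where $Y(S)$ indicates that $S$ reaches the quorum in $g^-$. Note that $Y(S)=Y(S\cap N)$.

Let $M=\{v:Y(\{v\})=1\}\subseteq N$. If $Y(S)=1$, then $S$ meets $M$ or $|S\cap N|\ge2$. So the following constraints are valid for $s=h(N)$ and $b=Y(S)$:
$$0\le b\le s\le1,\qquad s\le x(N),\qquad s+b\le x(N)+x(M).$$
Use them in place of (3) and (4). With $m=\min\{b,x(M)\}$, we again have $x(N)\ge s+b-m$. Rounding therefore gives
$$\mathbb E\,\Pi\ge\tau(1-e^{m-s-b})+(1-\tau)(1-e^{-m}).$$
The right side is concave on the simplex $0\le m\le b\le s\le1$. At the vertices $(s,b,m)=(0,0,0),(1,0,0),(1,1,0),(1,1,1)$, it equals $0$, $\tau c$, $\tau(1-e^{-2})$ and $c$. There $\tau s+(1-\tau)b$ equals $0,\tau,1,1$. So the block has rate at least $\kappa$. One seed in the heaviest group earns at least $\tau$ times its weight, so Sections 5.3 and 5.4 apply with groups in place of edges.

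For hardness, observe that the proof of Lemma 4 also covers a gadget with one group. Take $J$ pairs of ports. For each of the $2^J$ ways to choose one port from every pair, create a member with edges of probability $1$ from the chosen ports. Add edges of probability $1$ from every member to a node $o$, and from a node $o'$ to every member. Add an edge $o\to o'$ of probability $\tau$. The quorum is the whole group.

This gadget is $\tau$-connected, and
$$\varphi=\tau\,\mathbf 1[\text{some port is seeded}]+(1-\tau)\,\mathbf 1[\text{both ports of some pair are seeded}].$$
Seeding one fixed port gives the ratio $c$ in Lemma 4. Seeding a uniformly random pair gives $\mathbb E\varphi(\xi)=1$ and $\mathbb E\varphi(\xi^*)\le\tau(1-e^{-2})+1/J$. Taking $J$ large completes the proof. ∎

## 7. Related Work

Kempe, Kleinberg and Tardos [2] introduced the live-edge analysis of influence maximization, and Borgs et al. [7] introduced reverse polling. Wang et al. [1] combined polling with the sandwich strategy of Lu, Chen and Lakshmanan [8]. Guo, Chen and Wu [9] extended this to continuous marketing strategies, and Zhu, Ghosh and Wu [10] studied groups with quorums. The sandwich guarantees in these works are data dependent. For a related objective that requires exposure to several campaigns, Becker et al. [11] obtained ratios that decay with $k$ by adding tuples of seeds greedily. We know of no earlier exact threshold for activity maximization on cohesive instances.

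Das and Kempe [5] showed that greedy selection achieves $1-e^{-\gamma}$ for submodularity ratio $\gamma$. Harshaw et al. [12] showed that this is optimal with value queries alone. By Section 3.2, that bound can be zero on $q$-cohesive instances. On directly $q$-cohesive instances with $q<1$, formula (2) gives $\gamma\ge q$. Theorem 1(b) improves strictly on the resulting bound, since $1-e^{-q}<q$ and $1-e^{-q}\le c-(1-q)/e<r_q(1)$.

Methodologically, the closest work is that of Barman, Fawzi and Fermé [13]. Building on Feige [14], they matched linear programming with Poisson-type hardness for coverage objectives with *concave* payoffs. We follow their general plan, and the construction in Lemma 4 is a variant of Feige's partition systems. Our payoffs are not concave, so a solution might profit from concentrating its seeds on part of the instance. The variance condition in Lemma 3 prevents this. Blank questions of the kind used there go back to Feige and Kilian [15]. On the algorithmic side, the new step is the decomposition (7), which turns a condition on arbitrary paths into blocks with a tractable relaxation.

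## 8. Conclusions

We determined the best polynomial time ratio for activity maximization under the IC model, given a fixed lower bound on the mutual influence of partners. We did the same for direct influence and for internally connected groups.

The algorithm is polynomial for fixed $q$ and $\epsilon$, but we have not optimized or implemented it. The hard instances are directed and contain edges of zero activity, so undirected networks or uniform activities may admit better ratios. Lemma 7 uses the independence of edges, and we leave the linear threshold model open.
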